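\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{What a Database Is Worth in Linear Private Read-Update-Write:\\ A Harmonic Bound and Codes Across Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private read-update-write (PRUW), a user reads and then updates one of $M\geq2$ submodels held by $N$ non-colluding databases, hiding both the index and the update. Database $n$ can store a fraction $\mu_n$ of the model. We ask how much each database can contribute, given its own storage and traffic, when the submodels may be coded together. We consider one-round, zero-error linear schemes with a fixed storage code, and do not count queries. If database $n$ has normalized download $D_n$ and upload $U_n$, let $c_n=(1/D_n+1/U_n+(1-2/M)/\mu_n)^{-1}$. We prove that $\sum_nc_n-\max_nc_n\geq1$. A new scheme that codes across submodels meets this bound when $\mu_n\leq1/M$ and the traffic of each database is proportional to, and at most, its storage. For equal constraints $1/(N-1)<\mu\leq1/M$, the optimal linear total cost is therefore exactly $4N\mu/((N-1)\mu-1+2/M)$, strictly below the known costs. A second scheme works for every $M$ and, in an explicit range with $\mu_n\leq1/2$ and proportional traffic, meets the bound as $M\to\infty$. Neither scheme rounds its code parameters to integers.
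\end{abstract}

\section{Introduction}

Federated learning \cite{FL} trains a shared model on data that stay with the users. In federated submodel learning \cite{FSL}, a user exchanges only the part of the model that concerns its data. Both the choice of that part and the update are sensitive. They can be hidden perfectly by spreading the model over several non-colluding databases \cite{JJ,VU1}. The resulting task, private read-update-write (PRUW), adds a private writing phase to private information retrieval (PIR) \cite{PIR}.

Vithana and Ulukus \cite{VU} studied PRUW when database $n$ can hold only a fraction $\mu_n$ of the model. Their building block is the scheme of Jia and Jafar \cite{JJ}. With a $(K,R)$ MDS code it has total cost $4R/(R-K-1)$ for odd $R-K$, and it suffers a penalty for even $R-K$. For given constraints they identify the ideal parameters $k=1/\max_n\mu_n$ and $r=k\sum_n\mu_n$. These are rarely integers, so they mix neighboring integer codes. Each submodel is coded separately, and the cost does not depend on the number $M$ of submodels. It does depend on the largest database, whereas in PIR with uncoded storage only the total storage matters \cite{BAWU}.

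This raises the question of what an individual database is worth. Is the special role of the largest one intrinsic? Is anything lost by rounding, or by keeping the submodels apart? We address these questions for one-round linear schemes with a fixed storage code. We show that the contribution of a database is limited by a harmonic sum of its download, upload and storage, and that the largest contribution is forfeited. Storage enters with the factor $1-2/M$. When no database is larger than one submodel and traffic is proportional to storage, coding across submodels attains this bound. The total cost is then $4r/(r-(1-2/M)k-1)$, with no rounding. For example, with ten databases, seven submodels and $\mu_n=1/7$, the cost falls from $20$ to the linear optimum $10$.

The closest works are \cite{VU} and \cite{JJ}; the latter leaves the optimality of its scheme open. Exact read and update costs are known when there is no index to hide \cite{RD1,RD2}. The tradeoff between storage and download in PIR is studied in \cite{CHY,TSC}, and the idea that joint coding can help in PIR is taken from \cite{ST}. Our schemes build on packed secret sharing \cite{FY} and cross-subspace alignment \cite{CSA,JJ}. To reach fractional parameters we tie the leading coefficient of a vector polynomial to its constant coefficient. This device comes from twisted Reed--Solomon codes \cite{BPR} and from vector bundles on a nodal cubic \cite{DG}. Curves of genus one were used in PIR in \cite{MKH}, to improve rates over a fixed field. Our converse uses filtrations of Harder--Narasimhan type \cite{HN}, which were developed for linear codes in \cite{Ran}.

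\section{Problem Formulation}\label{model}

The model is an element of $W=W_1\oplus\dots\oplus W_M$, where $W_m=\F_q^L$ and $M\geq2$. Database $n\in\{1,\dots,N\}$ stores at most $\mu_nML$ symbols, with $\mu_n>0$. We write
\[
p=\sum_n\mu_n,\qquad \bar\mu=\max_n\mu_n,\qquad \eta=1-\frac2M .
\]
Users arrive one at a time. Each reads a submodel $\theta$ and adds an update $\Delta\in W_\theta$ to it.

\emph{Linear schemes:} Database $n$ holds a vector $S_n$ in a space $V_n$ with $\dim V_n\leq\mu_nML$. The valid states form a subspace $\cC$ of $V=\bigoplus_nV_n$, and a surjective linear map $\omega:\cC\to W$ gives the model. Both are fixed in time and are otherwise arbitrary. The user draws its queries from any distribution depending on $\theta$, independently of the state and of $\Delta$. The query to database $n$ specifies linear maps $\mathsf A_n$ and $\mathsf B_n$. The database returns $\mathsf A_nS_n$. It then receives $\mathsf u_n=\mathsf E_n\Delta+\mathsf F_n\mathsf z$ and adds $\mathsf B_n\mathsf u_n$ to $S_n$. Here $\mathsf z$ is fresh uniform noise, and the matrices $\mathsf E_n,\mathsf F_n$ may depend on $\theta$ and on all the queries. The schemes of \cite{JJ,VU} have this form.

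\emph{Correctness:} For every valid state, the answers and queries determine submodel $\theta$. After writing, the state is valid and the model has changed by exactly $\Delta$.

\emph{Privacy and security:} The initial content of a database, together with all the queries and uploads it receives, has the same distribution for every initial model and every sequence of indices and updates. This gives the index privacy, update privacy and storage security required in \cite{VU}.

Let $D_nL$ and $U_nL$ be the expected lengths of $\mathsf A_nS_n$ and $\mathsf u_n$. As in \cite{VU}, queries are not counted, since one query can serve any number of subpackets. The total cost is $C_T=\sum_n(D_n+U_n)$, and $C_T^*$ is its infimum over all $L$ and all linear schemes.

A pair $(C_R,C_W)$ of reading and writing costs is \emph{achievable with proportional traffic} if, for every $\varepsilon>0$, some linear scheme has
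\[
D_n\leq(1+\varepsilon)C_R\,\mu_n/p,\qquad U_n\leq(1+\varepsilon)C_W\,\mu_n/p\qquad\text{for all }n.
\]
This describes, for instance, databases built from different numbers of identical machines. The definition of $C_T^*$ imposes no such proportionality.

\section{Main Result}

Theorem~\ref{conv} is the converse. Theorems~\ref{joint} and~\ref{sep} give two regimes in which it is exact.

\begin{theorem}\label{conv}
For all $M\geq2$, $N$, $L$, $q$ and storage constraints, every linear scheme satisfies
\begin{equation}\label{law}
\sum_{n}c_n-\max_nc_n\geq1,\qquad c_n=\left(\frac1{D_n}+\frac1{U_n}+\frac{\eta}{\mu_n}\right)^{-1},
\end{equation}
where $c_n=0$ if $D_nU_n=0$.
\end{theorem}

\begin{theorem}\label{joint}
Let $\bar\mu\leq1/M$, $p-\bar\mu>1$ and $C_R,C_W\leq Mp$. Then $(C_R,C_W)$ is achievable with proportional traffic if and only if
\begin{equation}\label{reg1}
\frac1{C_R}+\frac1{C_W}\leq1-\frac{\eta+\bar\mu}{p}.
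\end{equation}
\end{theorem}

\begin{theorem}\label{sep}
Let $\bar\mu\leq1/2$, $K=2\lfloor1/(2\bar\mu)\rfloor$ and $C_R,C_W<Kp/2$. Then $(C_R,C_W)$ is achievable with proportional traffic for every $M$ if and only if
\begin{equation}\label{reg2}
\frac1{C_R}+\frac1{C_W}\leq1-\frac{1+\bar\mu}{p}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $p-\bar\mu>1$, and let $m_j$ be the average of the $j$ largest $\mu_n$.
\begin{enumerate}
\item[(i)] If $\bar\mu\leq1/M$, then $C_T^*\leq4p/(p-\bar\mu-\eta)$.
\item[(ii)] If $\lfloor1/(2\bar\mu)\rfloor(p-\bar\mu-1)>2$, then $C_T^*\leq4p/(p-\bar\mu-1)$ for every $M$.
\item[(iii)] Always $C_T^*\geq4p/(p-p/N-\eta)$. For $M\geq3$ and $1\leq j\leq N$,
\begin{equation}\label{lowj}
C_T^*\geq\frac{4p}{p-m_j-\eta}\left(1-\frac{m_j(1-jm_j/p)}{\eta(4j-3)}\right).
\end{equation}
\end{enumerate}
In particular, for equal constraints with $\frac1{N-1}<\mu\leq\frac1M$,
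\begin{equation}\label{homo}
C_T^*=\frac{4N\mu}{(N-1)\mu-1+2/M}.
\end{equation}
\end{corollary}

\begin{remark}
The substantial restriction in Theorem~\ref{joint} is $\bar\mu\leq1/M$. Secure storage already requires $p-\bar\mu\geq1$, and a cost of $Mp$ corresponds to transferring everything that is stored.
\end{remark}

\begin{remark}
The cost in (ii) equals $4r/(r-k-1)$, the value that \cite{VU} would obtain if its ideal code existed and had odd parity. In the stated range, neither rounding nor parity costs anything.
\end{remark}

\begin{remark}
The dependence on the largest database is intrinsic, even when traffic may be distributed freely. Fix $M\geq3$ and $p>1$, and let the number $j$ of databases of the largest size tend to infinity. Then $\bar\mu\to0$, and (i) and \eqref{lowj} give
\[
C_T^*=\frac{4p}{p-\eta}+\frac{4p}{(p-\eta)^2}\,\bar\mu\,(1+o(1)).
\]
Unequal storage thus multiplies the second term by the ratio of the largest size to the mean size.
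\end{remark}

\begin{remark}
With $\mu_n\geq1/(N-1)$, one can secret-share the model and read and write all of it, at cost $2MN/(N-1)$. By (iii), for $M=2$ no linear scheme does better, however much storage it has.
\end{remark}

\section{Proposed Schemes}\label{schemes}

This section proves the achievability parts of Theorems~\ref{joint} and~\ref{sep}. We first develop reading and writing steps with fractional parameters, and then give the two storage mechanisms that use them.

\subsection{General Reading and Writing Steps}

Public constants are chosen in the algebraic closure of $\F_q$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in these constants. Once chosen, the constants lie in a finite extension $\F$, over which the scheme runs. Viewing $\F$ as a vector space over $\F_q$ changes no normalized cost.

A rational function $F(x)$ with values in $\F^a$ has \emph{type} $(e,A)$ if it is regular at $0$, and $x^{-e}F(x)$ is regular at infinity with value $AF(0)$. Here $A$ is an $a\times a$ matrix. The polynomials of type $(e,A)$, $e\geq1$, form a space of dimension $ea$. Multiplying by a scalar function of type $(e_1,\nu)$ changes the type to $(e+e_1,\nu A)$. The factor $x-f$ has type $(1,-1/f)$.

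Fix $g\in\{1,2\}$. A rational number $y=v/w\geq g$ is \emph{admissible} if $v$ is coprime to $q$. A \emph{layout for} $y$ consists of $s$ groups of $g$ points, where $v\mid s$, and of one direction in $\F^t$ for each group, where $t=gs/y$. We write $(d_{f,1},\dots,d_{f,t})$ for the direction of the group containing the point $f$.

\begin{lemma}\label{interp}
Let $y=v/w$ be admissible and $w\mid a$. Let $\xi_i$ be finitely many distinct nonzero points, and let $0\leq l_i\leq a$ be integers with $ea-\sum_il_i=ya$. For a generic $A$, generic $l_i\times a$ matrices $C_i$ and a generic layout, the map
\[
(F_1,\dots,F_t)\longmapsto\Big(\big(C_iF_\tau(\xi_i)\big)_{i,\tau},\ \big(\textstyle\sum_\tau d_{f,\tau}F_\tau(f)\big)_f\Big)
\]
on $t$-tuples of polynomials of type $(e,A)$ is bijective.
\end{lemma}

The proof is in Appendix~\ref{appA}. Informally, each polynomial interpolates $y$ vectors, although $y$ need not be an integer.

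Take admissible $y,y'$ whose denominators divide $a$, an integer $\kappa\geq0$, and integers $1\leq a_n\leq a$ such that
\begin{equation}\label{balance}
\sum_{n=1}^Na_n-b=(y+y'+\kappa)a,\qquad b=\max_{1\leq n\leq N}a_n .
\end{equation}
Put $e=\lceil y'+b/a\rceil$ and $a_0=ea-y'a-b$. Fix distinct nonzero points $\xi_0,\dots,\xi_N$. For $0\leq n\leq N$, let $P_n$ be the first $a_n$ rows of an invertible $a\times a$ matrix $T_n$. The \emph{share} of a function $F$ at database $n\geq1$ is $P_nF(\xi_n)$. We call $F$ \emph{constrained} if $P_0F(\xi_0)=0$.

\begin{lemma}\label{steps}
The following hold for generic $A,T_0,\dots,T_N$ and generic layouts.

(W) Take a layout for $y'$ and any vectors $\mathbf z_f\in\F^a$. There are constrained polynomials $E_\tau$ of type $(e,A)$ with $\sum_\tau d_{f,\tau}E_\tau(f)=\mathbf z_f$ for all $f$. For a uniformly random solution, the shares at any one database are jointly uniform.

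(R) Take a layout for $y$. Let $R_\tau$ be constrained functions of type $(e+\kappa,A)$ whose only finite poles are at most simple ones at the points $f$, with residues $d_{f,\tau}\mathbf z_f$. Then the shares of the $R_\tau$ determine all the $\mathbf z_f$.
\end{lemma}

\begin{proof}
Generically $A$ is invertible, and the points $f$ are distinct, nonzero and different from the $\xi_n$.

For (W), fix $n$. Apply Lemma~\ref{interp} with $P_0$ at $\xi_0$ and the first $b$ rows of $T_n$ at $\xi_n$, noting that $ea-a_0-b=y'a$. The solutions are then in affine bijection with the values of those $b$ rows on the vectors $E_\tau(\xi_n)$. These values include the shares at database $n$.

For (R), let $\Xi(x)=\prod_{n=0}^N(x-\xi_n)$ and $e'=N+1-e-\kappa$. Consider polynomials $H_\tau$ of type $(e',A^{-\top}/\Xi(0))$ such that $H_\tau(\xi_n)^\top$ lies in the row space of $P_n$ for $0\leq n\leq N$. The residues of $H_\tau^\top R_\tau\,dx/(x\Xi)$ at $0$ and at infinity cancel, and the residue at $\xi_0$ vanishes. The residue theorem gives
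\begin{equation}\label{res}
\sum_f\frac{\big(\sum_\tau d_{f,\tau}H_\tau(f)\big)^\top\mathbf z_f}{f\,\Xi(f)}=-\sum_{n=1}^N\sum_\tau\frac{H_\tau(\xi_n)^\top R_\tau(\xi_n)}{\xi_n\Xi'(\xi_n)} .
\end{equation}
The right side can be computed from the shares. The condition at $\xi_n$ says that the last $a-a_n$ rows of $T_n^{-\top}$ annihilate $H_\tau(\xi_n)$. These rows are generic, and \eqref{balance} gives $e'a-\sum_{n=0}^N(a-a_n)=ya$. By Lemma~\ref{interp}, the vectors $\sum_\tau d_{f,\tau}H_\tau(f)$ can be prescribed freely. Hence \eqref{res} yields every coordinate of every $\mathbf z_f$.
\end{proof}

Both schemes arrange the data in an $I\times J$ grid, with $I$ and $J$ divisible by the numerators of $y$ and $y'$, respectively. Columns are read together and rows are written together.

\subsection{Coding Across Submodels}\label{A}

Let $g=1$ and $\kappa=M-2$. Choose nonzero constants $\lambda_i,\nu_j,\zeta_m$ and put $f_{ijm}=-1/(\lambda_i\nu_j\zeta_m)$, so that $x-f_{ijm}$ has type $(1,\lambda_i\nu_j\zeta_m)$. Choose directions $d_i\in\F^{I/y}$ and $d'_j\in\F^{J/y'}$.

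\emph{Storage:} Cell $(i,j)$ is one constrained polynomial $F_{ij}$ of type $(e+M-1,\lambda_i\nu_j^{M-1}A)$. Submodel $m$ consists of the vectors $F_{ij}(f_{ijm})$, so $L=IJa$. Each database stores its share of every $F_{ij}$.

\emph{Reading phase:} The user draws independent uniform $q_{ij}\in\F\setminus\{0\}$ and sends database $n$ the scalars $q_{ij}/(\xi_n-f_{ij\theta})$. The database returns its shares of
\[
R_{j\tau}=\sum_id_{i,\tau}\,\frac{q_{ij}F_{ij}}{x-f_{ij\theta}} .
\]
Every term has type $(e+M-2,\nu_j^{M-2}\zeta_\theta^{-1}A)$, which does not depend on $i$. By (R), the user learns $q_{ij}F_{ij}(f_{ij\theta})$ for all $i,j$, and hence submodel $\theta$.

\emph{Writing phase:} Let $\psi_{ij}=\prod_{m\neq\theta}(x-f_{ijm})$. The user draws independent uniform $q'_{ij}\in\F\setminus\{0\}$ and sends database $n$ the scalars $q'_{ij}\psi_{ij}(\xi_n)$. For each row $i$, it uses (W) to draw constrained polynomials $E_{i\tau}$ of type $(e,\lambda_i^{2-M}\prod_{m\neq\theta}\zeta_m^{-1}A)$ such that
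\[
q'_{ij}\psi_{ij}\sum_\tau d'_{j,\tau}E_{i\tau}
\]
takes the desired update value at $f_{ij\theta}$ for every $j$. It uploads the shares of the $E_{i\tau}$. The displayed polynomial is constrained, has the type of $F_{ij}$, and vanishes at $f_{ijm}$ for $m\neq\theta$. Each database computes its share of this polynomial and adds it to its share of $F_{ij}$.

The fraction of the model stored at database $n$, and its traffic, are
\begin{equation}\label{loadA}
\mu'_n=\frac{a_n}{Ma},\qquad D_n=\frac{a_n}{ya},\qquad U_n=\frac{a_n}{y'a}.
\end{equation}

\subsection{Coding Each Submodel Separately}\label{B}

Let $g=2$ and $\kappa=K$, an even number. Choose nonzero constants $\lambda_i,\nu_j$. Give cell $(i,j)$ a set $\mathcal D_{ij}$ of $K$ points with product $\lambda_i/\nu_j$, divided into pairs. Then $\pi_{ij}=\prod_{f\in\mathcal D_{ij}}(x-f)$ has type $(K,\nu_j/\lambda_i)$. Give each pair directions $d_f\in\F^{IK/y}$ and $d'_f\in\F^{JK/y'}$. Define
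\[
\Phi_{ij\tau}=\sum_{\text{pairs }\{f,f'\}\subseteq\mathcal D_{ij}}\frac{d_{f,\tau}\,x}{(x-f)(x-f')},
\]
and define $\Phi'_{ij\tau}$ in the same way from $d'$. These functions vanish at $0$ and at infinity. Like constants, they therefore have type $(0,1)$.

\emph{Storage:} Submodel $m$ has one constrained polynomial $F_{ijm}$ of type $(e+K,\nu_jA)$ in each cell. Its data are the values on $\mathcal D_{ij}$, so $L=IJKa$. The databases store their shares.

\emph{Reading phase:} Let $Q_{ijm\tau}=q_{ijm\tau}+\mathbf 1_{\{m=\theta\}}\Phi_{ij\tau}$, with independent uniform $q_{ijm\tau}\in\F$. Database $n$ receives the values $Q_{ijm\tau}(\xi_n)$ and returns its shares of $R_{j\tau}=\sum_{i,m}Q_{ijm\tau}F_{ijm}$. This function has type $(e+K,\nu_jA)$ and residue $d_{f,\tau}\frac f{f-f'}F_{ij\theta}(f)$ at $f\in\mathcal D_{ij}$. By (R), the user recovers submodel $\theta$.

\emph{Writing phase:} The user forms $Q'_{ijm\tau}$ in the same way from $\Phi'$ and fresh noise, and sends its value at $\xi_n$. It uploads the shares of constrained polynomials $E_{i\tau}$ of type $(e,\lambda_iA)$. The databases add to $F_{ijm}$, share by share, the constrained polynomial $\pi_{ij}\sum_\tau Q'_{ijm\tau}E_{i\tau}$, which has type $(e+K,\nu_jA)$. Its value at $f\in\mathcal D_{ij}$ is zero if $m\neq\theta$. If $m=\theta$, it is a fixed nonzero multiple of $\sum_\tau d'_{f,\tau}E_{i\tau}(f)$. The user draws the $E_{i\tau}$ by (W) so that these values are the update.

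The loads are those of \eqref{loadA}, with $K$ in place of $M$.

\subsection{Privacy and Choice of Parameters}

\emph{Constants:} Each scheme invokes Lemma~\ref{steps} finitely often, once for each row or column and each $\theta$. In any single invocation, the matrices, points and directions can be given arbitrary generic values. Indeed, the $\lambda_i$ free the points of a column, the $\nu_j$ free the points of a row, and $A$ frees the matrix in the type. Each invocation thus requires that a nonzero rational function of the free constants not vanish. One choice satisfies all these requirements and keeps the points within each cell distinct.

\emph{Privacy:} The queries seen by one database are independent and uniform, on $\F\setminus\{0\}$ in Section~\ref{A} and on $\F$ in Section~\ref{B}. Given all the queries, its uploads are uniform by (W). Every user has fresh randomness. We create the initial storage from the zero state by writing each of the $M$ submodels once. The whole view of a database then has a fixed distribution, as required.

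\emph{Parameters:} For Theorem~\ref{joint}, put $y_0=Mp/C_R$ and $y'_0=Mp/C_W$, both at least $1$. Condition \eqref{reg1} reads $y_0+y_0'+M-2\leq M(p-\bar\mu)$. Admissible numbers are dense in $[g,\infty)$, and $1$ is admissible when $g=1$. Choose admissible $y\leq y_0$ and $y'\leq y_0'$, arbitrarily close to these values, for which the inequality is strict. If $y_0=y_0'=1$, it is already strict because $p-\bar\mu>1$. Choose positive rationals $\mu'_n\leq\mu_n$ that preserve strictness, and scale them down by a common rational factor to get equality. For sufficiently divisible $a$, the integers $a_n=Ma\mu_n'\leq a$ satisfy \eqref{balance}, and \eqref{loadA} gives the claimed traffic.

For Theorem~\ref{sep}, repeat this with $y_0=Kp/C_R>2$, $y_0'=Kp/C_W>2$ and $a_n=Ka\mu_n'\leq a$. Condition \eqref{reg2} now reads $y_0+y_0'+K\leq K(p-\bar\mu)$.

\subsection{Example}

Let $N=6$, $M=3$, $\mu=1/3$ and $L=2$. Here $y=y'=2$, and ordinary polynomials suffice. Take $F_1,F_2$ of degree at most $4$, where $F_i(f_{im})$ is symbol $i$ of submodel $m$ and all the $f_{im}$ and $\xi_n$ are distinct. Database $n$ stores $F_1(\xi_n)$ and $F_2(\xi_n)$.

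To read, the user collects six values of $q_1F_1/(x-f_{1\theta})+q_2F_2/(x-f_{2\theta})$. This is a cubic plus two simple fractions, so the six values determine both desired symbols. To write, the user uploads six values of a random quadratic $E$ with prescribed values at $f_{1\theta}$ and $f_{2\theta}$. The databases add $q_i'E\prod_{m\neq\theta}(x-f_{im})$ to $F_i$. The total cost is $3+3=6$, in agreement with \eqref{homo}. The cost in \cite{VU} is $12$.

\subsection{Comparison with Other Schemes}

For equal constraints, the cost in \cite{VU} is the lower convex hull of points $(\frac R{NK},\frac{4R}{R-K-1})$ with $R\leq N$. All these points lie on or above the convex curve $4N\mu/((N-1)\mu-1)$, and \eqref{homo} lies strictly below that curve. Formula \eqref{homo} can also apply below $\mu=1/(N-3)$, where the range of \cite{VU} ends. Table~\ref{tab} gives some values.

\begin{table}[ht]
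\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & $\mu$ & scheme of \cite{VU} & read and write everything & linear optimum \eqref{homo}\\
\hline
3 & 1/3 & 6.67 & 6.67 & 5\\
5 & 1/5 & 10 & 11.11 & 6.67\\
7 & 1/7 & 20 & 15.56 & 10\\
\hline
\end{tabular}
\caption{Total costs for $N=10$.}\label{tab}
\end{table}

The heterogeneous example of \cite{VU} has five databases of size $0.37$ and seven of size $0.35$, and costs $5.99$. Corollary~\ref{cor} gives a cost below $5.871$ for every $M$, and a lower bound that exceeds $5.847$ for large $M$.

\section{Converse}

We now prove Theorem~\ref{conv}. The converse parts of Theorems~\ref{joint} and~\ref{sep} follow from it. Proportional traffic gives $c_n\leq(1+\varepsilon)\mu_n/(p/C_R+p/C_W+\eta)$. Summing over all databases but a largest one and letting $\varepsilon\to0$ yields \eqref{reg1}. Letting $M\to\infty$ then yields \eqref{reg2}.

\subsection{Removing One Database}

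Fix any $n_0$. For given $\theta$ and $\Delta$,
\[
\Pr(\mathsf u_{n_0}=0)=\E\big[q^{-\operatorname{rank}\mathsf F_{n_0}}\mathbf 1_{\{\mathsf E_{n_0}\Delta\in\operatorname{im}\mathsf F_{n_0}\}}\big].
\]
By privacy this equals its value at $\Delta=0$, so the indicator is $1$ almost surely. Every update can therefore be written with $\mathsf u_{n_0}=0$. We replace $\cC$ by its subspace $\{S_{n_0}=0\}$ and delete $V_{n_0}$. The map $\omega$ remains surjective. From now on, sums over $n$ omit $n_0$, and the goal is $\sum_nc_n\geq1$.

Call a subspace $Y\subseteq V$ \emph{split} if $Y=\bigoplus_nY_n$ with $Y_n\subseteq V_n$. Put
\[
\cC_\theta=\omega^{-1}(W_\theta),\qquad \cC_{-\theta}=\omega^{-1}\Big(\bigoplus_{m\neq\theta}W_m\Big).
\]
Writing to submodel $\theta$ gives a random split subspace $B^\theta=\bigoplus_n\operatorname{im}\mathsf B_n$ with
\begin{equation}\label{write}
\omega(B^\theta\cap\cC_\theta)=W_\theta,\qquad\E\dim B_n^\theta\leq U_nL .
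\end{equation}
The law of each $B_n^\theta$ does not depend on $\theta$.

Reading has the same form in the dual space. Let $\cC^*=(\ker\omega)^\perp\subseteq V^*$, and let $\omega^*:\cC^*\to\bigoplus_mW_m^*$ be the surjection induced by restriction to $\cC$. The preimage of $W_\theta^*$ is $\cC_\theta^*=\cC_{-\theta}^\perp$. By correctness, every linear functional of submodel $\theta$ agrees on $\cC$ with a linear functional of the answers. So the direct sum of the row spaces of the $\mathsf A_n$ satisfies \eqref{write} for $\omega^*$, with $D_n$ in place of $U_n$. Stars will mark objects of this dual system.

\subsection{A Bound for One Phase}

Privacy fixes the law of each $B_n^\theta$, but their joint law depends on $\theta$. The next lemma removes this dependence. It is a subspace version of the fact that nested random sets maximize the mean of a supermodular function for given marginals \cite{Lov}. The proof is in Appendix~\ref{appB}.

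\begin{lemma}\label{couple}
Fix the law of a random subspace $B_n\subseteq V_n$ for each $n$. There is a random split subspace $X$ with $\E\dim X_n=\E\dim B_n$ such that, for every joint law of $B=\bigoplus_nB_n$ with these marginals and every subspace $\cK\subseteq V$,
\[
\E\dim(B\cap\cK)\leq\E\dim(X\cap\cK).
\]
\end{lemma}

For a split subspace $Z$, let $\Omega(Z)=\omega(Z\cap\cC)$ and
\[
\varphi(Z)=\frac1M\sum_\theta\dim(Z\cap\cC_\theta),\qquad \ell(Z)=L-\frac1M\sum_\theta\dim(\Omega(Z)\cap W_\theta).
\]
Thus $\ell(Z)$ is the average dimension of a submodel that cannot be written within $Z$. The function $\varphi$ is supermodular: $\varphi(Y+Z)+\varphi(Y\cap Z)\geq\varphi(Y)+\varphi(Z)$.

Given numbers $\beta_n$, a \emph{$\beta$-chain} is a chain $0=Z_0\subsetneq\dots\subsetneq Z_J=V$ of split subspaces, with real weights $w_1\leq\dots\leq w_J$, such that
\begin{equation}\label{chain}
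\varphi(Y)-\varphi(Z_{j-1})\leq\sum_n(2\beta_n-w_j)\dim(Y_n/Z_{j-1,n})
\end{equation}
for all split $Y$ with $Z_{j-1}\subseteq Y\subseteq Z_j$, with equality at $Y=Z_j$.

Such a chain exists. Given $Z_{j-1}\neq V$, minimize
\[
\frac{\sum_n2\beta_n\dim(Y_n/Z_{j-1,n})-\varphi(Y)+\varphi(Z_{j-1})}{\dim(Y/Z_{j-1})}
\]
over split $Y\supsetneq Z_{j-1}$. Let $Z_j$ be a minimizer and $w_j$ the minimum. At $Y=Z_{j+1}$ this ratio is a weighted average of $w_j$ and $w_{j+1}$, so $w_{j+1}\geq w_j$.

Let $Z(s)$ be the largest $Z_j$ with $w_j\leq s$, or $0$ if there is none. Write $\hat w=\min\{1,\max\{0,w\}\}$.

\begin{lemma}\label{phase}
Every $\beta$-chain satisfies $\int_0^1\ell(Z(s))\,ds\leq L\sum_n\beta_n^2U_n$.
\end{lemma}

\begin{proof}
For a subspace $\cK$, let $\cK^{(j)}$ be the image of $\cK\cap Z_j$ in $Z_j/Z_{j-1}$. By \eqref{write},
\[
L-\dim(\Omega(Z_i)\cap W_\theta)\leq\dim\frac{B^\theta\cap\cC_\theta}{B^\theta\cap\cC_\theta\cap Z_i}\leq\sum_{j>i}\dim\big((B^\theta)^{(j)}\cap\cC_\theta^{(j)}\big).
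\]
The subspace $(B^\theta)^{(j)}$ is split, and its marginals do not depend on $\theta$. Let $u_{nj}$ be the expected dimension of its $n$th component, so that $\sum_ju_{nj}\leq U_nL$.

Apply Lemma~\ref{couple} in $Z_j/Z_{j-1}$. It gives one random split subspace $Y/Z_{j-1}$ that serves every $\theta$. Its intersection with $\cC_\theta^{(j)}$ has dimension $\dim(Y\cap\cC_\theta)-\dim(Z_{j-1}\cap\cC_\theta)$. Taking expectations, averaging over $\theta$ and using \eqref{chain}, we get
\[
\ell(Z(s))\leq\sum_{j:\,w_j>s}\ \sum_n(2\beta_n-w_j)u_{nj}.
\]
Integration over $s\in[0,1]$ gives $u_{nj}$ the coefficient $\hat w_j(2\beta_n-w_j)$. This is zero if $w_j\leq0$. Otherwise it is at most $\hat w_j(2\beta_n-\hat w_j)\leq\beta_n^2$.
\end{proof}

\subsection{Combining the Two Phases}

By continuity we may assume $D_n,U_n>0$. Put $\alpha_n=c_n/D_n$, $\beta_n=c_n/U_n$ and $\gamma_n=\eta c_n/\mu_n$, so that $\alpha_n+\beta_n+\gamma_n=1$.

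For split $Z$ and a subspace $W'\subseteq W$, the image of $\omega^{-1}(W')$ in $V/Z$ has dimension $\delta+\dim\overline{W'}$. Here $\delta$ does not depend on $W'$, and the bar denotes the image in $W/\Omega(Z)$. The average dimension of the image of $\cC_{-\theta}$ is $\dim(V/Z)-\varphi^*(Z^\perp)$, and that of $\cC_\theta$ is $\varphi(V)-\varphi(Z)$. Subtracting,
\begin{align}
\dim(V/Z)-\varphi^*(Z^\perp)-\varphi(V)+\varphi(Z)&=\frac1M\sum_\theta\Big(\dim\sum_{m\neq\theta}\overline{W_m}-\dim\overline{W_\theta}\Big)\nonumber\\
&\leq(M-2)\,\ell(Z).\label{cross}
\end{align}
Equality holds if $Z=0$ or $M=2$. This is the source of the factor $1-2/M$.

\emph{Case 1: $M\geq3$.} Take a $\beta$-chain in $V$ and an $\alpha$-chain for the dual system. Any two chains of subspaces have a common adapted basis. So we can choose a basis of each $V_n$ such that the first chain is spanned by basis vectors and the second by dual basis vectors.

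For a basis vector $\mathbf e\in V_n$, let $w$ and $w^*$ be the weights of the steps at which $\mathbf e$ and its dual vector enter the two chains. Put
\[
\sigma(\mathbf e)=2\beta_n-w,\qquad\sigma^*(\mathbf e)=2\alpha_n-w^*,\qquad\rho(\mathbf e)=1-\sigma(\mathbf e)-\sigma^*(\mathbf e).
\]
If $Y$ is spanned by basis vectors, supermodularity gives
\[
\varphi(Y\cap Z_j)-\varphi(Y\cap Z_{j-1})\leq\varphi((Y\cap Z_j)+Z_{j-1})-\varphi(Z_{j-1}).
\]
Summing over $j$ and using \eqref{chain} shows that $\varphi(Y)\leq\sum_{\mathbf e\in Y}\sigma(\mathbf e)$, with equality when $Y$ belongs to the chain. The same holds for $\varphi^*$ and $\sigma^*$. Hence \eqref{cross} gives
\[
(M-2)\,\ell(Z(s))\geq\sum_{\mathbf e:\,w>s}\rho(\mathbf e),\qquad (M-2)L=\sum_{\mathbf e}\rho(\mathbf e).
\]
By Lemma~\ref{phase}, $(M-2)L\sum_n\beta_n^2U_n\geq\sum_{\mathbf e}\hat w\rho$. The same argument in the dual system gives $(M-2)L\sum_n\alpha_n^2D_n\geq\sum_{\mathbf e}\hat w^*\rho$. Also $\dim V_n\leq(M-2)L\mu_n/\eta$, and $\alpha_n^2D_n+\beta_n^2U_n+\gamma_n^2\mu_n/\eta=c_n$. Adding these,
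\begin{equation}\label{final}
(M-2)L\Big(\sum_nc_n-1\Big)\geq\sum_n\sum_{\mathbf e\in V_n}\big[\rho(\mathbf e)(\hat w+\hat w^*-1)+\gamma_n^2\big].
\end{equation}
Let $x=w+w^*-1$, so that $\rho(\mathbf e)=2\gamma_n+x$. The map $w\mapsto\hat w$ is nondecreasing and $1$-Lipschitz, and $\hat w+\hat w^*-1=\hat w-\widehat{1-w^*}$. So $\hat w+\hat w^*-1=\vartheta x$ for some $\vartheta\in[0,1]$. Each bracket in \eqref{final} then equals $\vartheta(x+\gamma_n)^2+(1-\vartheta)\gamma_n^2\geq0$. Thus $\sum_nc_n\geq1$.

\emph{Case 2: $M=2$.} Now $\alpha_n+\beta_n=1$, and \eqref{cross} is the identity $\varphi^*(Z^\perp)=\dim(V/Z)-\varphi(V)+\varphi(Z)$. Take a $\beta$-chain. For split $Y$ with $Z_{j-1}\subseteq Y\subseteq Z_j$, this identity and \eqref{chain} give
\[
\varphi^*(Y^\perp)-\varphi^*(Z_j^\perp)\leq\sum_n\big(2\alpha_n-(1-w_j)\big)\dim(Z_{j,n}/Y_n),
\]
with equality at $Y=Z_{j-1}$. So the $Z_j^\perp$, in reverse order, form an $\alpha$-chain with weights $1-w_j$. Applying Lemma~\ref{phase} to both chains,
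\[
L\sum_nc_n\geq\int_0^1\big[\ell(Z(s))+\ell^*(Z(s)^\perp)\big]ds .
\]
The subspaces $\Omega(Z)\cap W_\theta$ and $\Omega^*(Z^\perp)\cap W_\theta^*$ annihilate each other, so their dimensions sum to at most $L$. The integrand is therefore at least $L$.

Since $n_0$ was arbitrary, Theorem~\ref{conv} follows. Corollary~\ref{cor} is derived in Appendix~\ref{appC}.

\section{Discussion and Conclusions}

For linear PRUW, the contribution of each database is limited by a harmonic sum of its own three resources, and update privacy removes the largest contribution. With proportional traffic, the bound is exact for each $M$ under the hypotheses of Theorem~\ref{joint}, and as $M\to\infty$ under those of Theorem~\ref{sep}. For equal constraints with $1/(N-1)<\mu\leq1/M$, it gives the optimal total cost.

Three questions are not settled here. For unequal constraints and freely distributed traffic, the bounds of Corollary~\ref{cor} do not coincide in general. For $M\geq3$ and databases larger than one submodel, we do not determine the cost at finite $M$. Finally, the converse says nothing about nonlinear or interactive schemes, or about storage codes that change over time.

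\appendix

\section{Proof of Lemma~\ref{interp}}\label{appA}

Use the coefficients of $1,x,\dots,x^{e-1}$ as coordinates. The map is given by a square matrix, since $eat=t\sum_il_i+gsa$. Its determinant is a polynomial in $A$, the $C_i$, the points and the directions. It suffices to find one choice with trivial kernel, and $A$ may be singular in this choice. We may assume $s=v$ and $t=gw$, because a larger layout can be specialized to a direct sum of such layouts.

\emph{Choice of $C_i$ and $A$.} Put $h_i=\lfloor iy\rfloor$. Divide the $a$ coordinates into blocks of $w$, and give position $i\in\{0,\dots,w-1\}$ of each block the target degree $h_{i+1}-h_i$. Assign $l_1$ coordinates to $\xi_1$, the next $l_2$ to $\xi_2$, and so on cyclically. Each coordinate receives $\lfloor e-y\rfloor$ or $\lceil e-y\rceil$ distinct points, and the total is $(e-y)a$. After relabeling, the number of points of each coordinate is thus $e$ minus its target degree. Let each $C_i$ select the coordinates assigned to $\xi_i$.

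In the kernel, each coordinate of $F_\tau$ is divisible by the monic polynomial vanishing at its assigned points. The quotient $G_{\tau,i}$ has at most the target degree. Since the assigned points are nonzero, we can choose $A$ so that the type condition says the following within each block. The coefficient of $G_{\tau,i}$ at its target degree equals $G_{\tau,i+1}(0)$ for $i<w-1$, and is zero for $i=w-1$. A block is then a sequence of coefficients cut into overlapping windows:
\[
G_{\tau,i}(x)=\sum_{j=h_i}^{h_{i+1}}z_{\tau,j}\,x^{j-h_i},\qquad z_{\tau,v}=0 .
\]

\emph{Choice of the layout.} Index $\tau$ by $0,\dots,gw-1$ and put $o_\tau=\lfloor\tau y/g\rfloor$. There are $v$ distinct roots of $\zeta^v=1$, since $v$ is coprime to $q$. For each root take the group $\{\zeta f_1,\dots,\zeta f_g\}$ with direction $(\zeta^{-o_\tau})_\tau$. The nonzero base points $f_1,\dots,f_g$ are chosen so that no group contains a $\xi_i$. If $g=2$, we also require $f_1/f_2$ to have order greater than $v$.

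The remaining kernel equations of a block are
\[
\sum_\tau\sum_{j=h_i}^{h_{i+1}}z_{\tau,j}f^j\zeta^{j-o_\tau}=0
\]
for each window $i$, base point $f$ and root $\zeta$. By Fourier inversion they separate according to the residue $\chi=j-o_\tau\bmod v$.

Fix $\chi$. There is one unknown $z_{\tau,j}$ with $0\leq j<v$ for each $\tau$. The indices $j$ are the integer parts of the $gw$ points of $\chi+(y/g)\mathbb Z$ in $[0,v)$. They are distinct because $y/g\geq1$. Exactly $g$ of these points lie in $[iy,(i+1)y)$, and their integer parts lie in $[h_i,h_{i+1}]$. Say that window $i$ \emph{owns} the corresponding unknowns.

On its own unknowns, the $g$ equations of window $i$ have the matrix $(f_l^{\,j})_{l,j}$, which is invertible by the choice of base points. Any other unknown in these equations sits at an endpoint of the window and is owned by the adjacent window. Adjacent windows share only one endpoint, so the dependence between them goes in at most one direction. An oriented path has no directed cycle. The system is therefore block triangular with invertible diagonal blocks, and the kernel is zero. \qed

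\section{Proof of Lemma~\ref{couple}}\label{appB}

For $s\in[0,1]$, let $X_n(s)$ maximize $\E\dim(B_n\cap Y)-s\dim Y$ over subspaces $Y\subseteq V_n$. There are finitely many subspaces, so the choice can be piecewise constant in $s$. Let $X=X(s)=\bigoplus_nX_n(s)$, with $s$ uniform on $[0,1]$. This depends only on the marginals.

Fix a joint law and put $\Psi_s(Y)=\E\dim(B\cap Y)-s\dim Y$. This function is supermodular on the set of all subspaces of $V$, and $X(s)$ maximizes it among split ones. For an arbitrary $Y$, let $Y^\circ$ be the split subspace whose $n$th component is the projection to $V_n$ of $Y\cap\bigoplus_{n'\leq n}V_{n'}$. This operation preserves dimensions and inclusions, and it fixes split subspaces. Hence $(B\cap Y)^\circ\subseteq B\cap Y^\circ$, which gives $\Psi_s(Y^\circ)\geq\Psi_s(Y)$. So $X(s)$ maximizes $\Psi_s$ among all subspaces.

Let $\Gamma(s)=\max_{Y\subseteq\cK}\Psi_s(Y)$. This function is piecewise linear, with $\Gamma(0)=\E\dim(B\cap\cK)$ and $\Gamma(1)=0$. Where it is differentiable, every maximizer has dimension $-\Gamma'(s)$. If $Y$ is a maximizer, so is $Y\cap X(s)$, because
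\[
\Psi_s(Y\cap X(s))\geq\Psi_s(Y)+\Psi_s(X(s))-\Psi_s(Y+X(s))\geq\Psi_s(Y).
\]
Thus $-\Gamma'(s)\leq\dim(\cK\cap X(s))$, and integration gives the claimed inequality. For $\cK=V_n$, the subspace $X_n(s)$ is itself a maximizer, which gives $\E\dim X_n=\E\dim B_n$. \qed

\section{Proof of Corollary~\ref{cor}}\label{appC}

For (i) and (ii), take $C_R=C_W$ with equality in \eqref{reg1} and \eqref{reg2}. The hypotheses give $C_R\leq Mp$ and $C_R<Kp/2$, respectively.

For (iii), note that $1/c_n\geq4/(D_n+U_n)+\eta/\mu_n$. If $M=2$, this and \eqref{law} give $C_T\geq4\sum_nc_n\geq4N/(N-1)$, as claimed.

Let $M\geq3$. Then $\eta c_n<\mu_n$ and
\[
\eta(D_n+U_n)\geq\frac{4\mu_n^2}{\mu_n-\eta c_n}-4\mu_n .
\]
Put $x_n=1-1/j$ for the $j$ largest databases and $x_n=1$ for the others. By \eqref{law}, $\sum_nx_nc_n\geq1$, so $\sum_nx_n(\mu_n-\eta c_n)\leq p-m_j-\eta$. The Cauchy--Schwarz inequality gives
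\[
\eta C_T\geq\frac{4\big(\sum_n\mu_n\sqrt{x_n}\big)^2}{p-m_j-\eta}-4p .
\]
Direct expansion shows that
\[
\Big(\sum_n\mu_n\sqrt{x_n}\Big)^2=p(p-m_j)-m_j(p-jm_j)\big(\sqrt j-\sqrt{j-1}\big)^2 .
\]
Since $(\sqrt j-\sqrt{j-1})^2\leq1/(4j-3)$, we obtain \eqref{lowj}. The case $j=N$ is the first bound in (iii), and together with (i) that bound gives \eqref{homo}. \qed

\end{document}
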